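# HOW FAR THE CONE CAN BE FROM POLYHEDRAL IN NONLINEAR PROGRAMMING IN COMPLEX SPACE WITH HOLOMORPHIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Our subject is the problem

(P) *Minimize* $\operatorname{Re} f(z,\bar z)$ *subject to* $z\in X$, $g(z)\in S$,

in which $X\subseteq\mathbf C^n$ is open, $f$ is differentiable and $g:X\to\mathbf C^m$ is holomorphic. Throughout, $S$ is a closed convex cone with nonempty interior.

For polyhedral $S$, Duca [4] proved a Fritz John theorem whose nontriviality condition leaves out the pseudo-convex constraints, and a Kuhn–Tucker theorem under each of seven complex constraint qualifications (CCQ). In particular, affine constraints need no qualification. He allows $g$ to depend on $\bar z$ as well. In that generality polyhedrality cannot be weakened, by classical results of Mirkil [8] and Klee [5] (see Remark 1). We show that for holomorphic constraints, the setting of Abrams and Ben-Israel [1], the answer is different.

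1°. Duca's two theorems hold for all holomorphic $g$ if and only if every solvable complex linear program over $S$ has a Kuhn–Tucker multiplier. We then call $S$ a *multiplier cone*.

2°. A multiplier cone has at most countably many faces. For every cone with uncountably many faces, and every non-polyhedral semialgebraic cone, both theorems fail for a linear program in one complex variable.

3°. This bound is sharp. For every $m\ge2$, every countably infinite compact metric space is homeomorphic to the space of extreme rays of a pointed multiplier cone in $\mathbf C^m$.

We also give a geometric condition for $S$ to be a multiplier cone. It is sufficient for all $m$; its necessity is proved only for $m=2$.

The earlier results known to us for general cones in complex space assume a closedness or regularity condition on the individual system [2], or give the Fritz John rule without Duca's refinement [3]. For a single real linear system, the existence of multipliers for all objectives is the locally Farkas–Minkowski property [10]. Among conditions on the cone alone, the closest result is that of Shapiro and Nemirovski [12]: over $\mathbf R$, only polyhedral cones have no duality gap whenever one of the two dual problems is feasible. A weaker duality property is studied in [6]. The idea of detecting bad behaviour through tangent directions that are not feasible comes from [5] and [9].

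Section 1 fixes the notation and contains two lemmas. Sections 2, 3 and 4 prove 1°, 2° and 3°, respectively.

## 1. Notation and Auxiliary Results

We write $\langle z,w\rangle=w^Hz$ and $H_u=\{v:\operatorname{Re}\langle v,u\rangle\ge0\}$. For a set $M$ we put
$$M^*=\{u:\operatorname{Re}\langle v,u\rangle\ge0\ \text{ for all } v\in M\},\qquad M^\perp=M^*\cap(-M^*).$$
Spans, dimensions and relative interiors (ri) are taken over $\mathbf R$. Standard facts about convex sets are used as in [11]. Since $\operatorname{int}S\ne\emptyset$, the cone $S^*$ is pointed.

For $x\in S$ let $F(x)$ be the face of $S$ having $x$ in its relative interior, and let
$$D(x)=\{d: x+td\in S\text{ for some }t>0\},\qquad T(x)=\operatorname{cl}D(x),$$
$$N(x)=T(x)^*=S^*\cap x^\perp,\qquad N(x,d)=N(x)\cap d^\perp\quad(d\in T(x)).$$
Both $N(x)$ and $N(x,d)$ are faces of $S^*$. We have
$$D(x)=S+\operatorname{span}F(x),\qquad D(x)\cap(-D(x))=\operatorname{span}F(x),\tag{1}$$
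so $D(x)$, $T(x)$ and $N(x)$ depend only on $F(x)$. If $\varepsilon>0$ and $x+2\varepsilon d\in S$, then $x+\varepsilon d$ is the midpoint of two points of $S$, whence
$$N(x+\varepsilon d)=N(x,d),\qquad F(x)\subseteq F(x+\varepsilon d).\tag{2}$$
The vectors of $T(x)\setminus D(x)$ are called *frontier directions* at $x$.

Given $x\in S$, $A\in\mathbf C^{m\times n}$ and $c\in\mathbf C^n$, consider the linear program

(L) *Minimize* $\operatorname{Re}\langle z,c\rangle$ *subject to* $x+Az\in S$,

and the convex cones
$$K_0=\{z:Az\in D(x)\},\qquad K=\{z:Az\in T(x)\}=(A^HN(x))^*.\tag{3}$$
The point $z=0$ solves (L) if and only if $c\in K_0^*$.

DEFINITION 1. *The cone $S$ is a* multiplier cone *if, for all $n,x,A,c$ such that $z=0$ solves* (L), *there is $u\in N(x)$ with $A^Hu=c$. It has* property $(M_1)$ *if this is true for $n=1$.*

The requirement says that
$$K_0^*=A^HN(x),\quad\text{and consequently}\quad \operatorname{cl}K_0=K.\tag{4}$$

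The first lemma is standard.

LEMMA 1. *A vector $c\in K^*$ belongs to $A^HN(x)$ in each of the following cases:*

(i) *no nonzero $u\in N(x)$ satisfies $A^Hu=0$;*

(ii) *$z\in K$ and $\operatorname{Re}\langle z,c\rangle=0$ imply $-z\in K$.*

*Proof.* By (3), $K^*=\operatorname{cl}A^HN(x)$. In case (i) the cone $A^HN(x)$ is closed [11, Theorem 9.1]. In case (ii) every hyperplane supporting $K^*$ at $c$ contains $K^*$. Hence $c\in\operatorname{ri}K^*\subseteq A^HN(x)$. ∎

LEMMA 2. *Let $S$ have property $(M_1)$ and let $d$ be a frontier direction at $x$. Then*

(a) *on $N(x,d)$ the function $u\mapsto\operatorname{Im}\langle d,u\rangle$ neither vanishes identically nor changes sign;*

(b) *$\langle y,u\rangle=0$ for all $y\in\operatorname{span}F(x)$ and all $u\in N(x,d)$.*

*Proof.* (a) Take $n=1$ and $A=d$. By (4), $1\in\operatorname{cl}K_0\setminus K_0$. Thus $1$ is a boundary point of the convex cone $K_0\subseteq\mathbf C$, and there is a nonzero $c\in K_0^*$ with $\operatorname{Re}c=0$. By (4), $c=\langle u,d\rangle$ for some $u\in N(x)$. Then $u\in N(x,d)$ and $\operatorname{Im}\langle d,u\rangle\neq0$.

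For $\zeta\in K_0$ and $u\in N(x,d)$ we have
$$0\le\operatorname{Re}\langle\zeta d,u\rangle=-\operatorname{Im}\zeta\cdot\operatorname{Im}\langle d,u\rangle .$$
If both signs occurred, then $K_0\subseteq\mathbf R$. As $K_0$ contains no positive number, this would contradict $1\in\operatorname{cl}K_0$.

(b) For every real $s$, the vector $d+sx$ is a frontier direction at $x$, and $N(x,d+sx)=N(x,d)$. Let $u\in\operatorname{ri}N(x,d)$. A linear function which neither vanishes identically nor changes sign on a convex set has no zero in its relative interior. So (a) gives
$$\operatorname{Im}\langle d,u\rangle+s\operatorname{Im}\langle x,u\rangle\ne0\quad\text{for all }s\in\mathbf R .$$
This forces $\operatorname{Im}\langle x,u\rangle=0$, hence $\langle x,u\rangle=0$. By continuity the equality holds on all of $N(x,d)$. By (1), $x$ may be replaced by any point of $\operatorname{ri}F(x)$, and these points span $\operatorname{span}F(x)$. ∎

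## 2. The Fritz John and Kuhn–Tucker Theorems with Holomorphic Constraints

Fix a set $U\subseteq S^*\setminus\{0\}$ such that each element of $S^*$ is a finite nonnegative combination of elements of $U$. One may take a vector from each extreme ray of $S^*$. Then $S=\bigcap_{u\in U}H_u$, and each face of $S^*$ is generated by the elements of $U$ lying in it. The case treated in [4] is that of a finite $U$.

For a feasible point $z^0$ of (P) put
$$x=g(z^0),\qquad A=[\nabla_zg(z^0)]^T,\qquad c=\overline{\nabla_zf(z^0,\bar z^0)}+\nabla_{\bar z}f(z^0,\bar z^0).$$
The differential of $\operatorname{Re}f$ at $z^0$ is $\operatorname{Re}\langle\cdot,c\rangle$. Following [4], $g$ is *pseudo-convex at $z^0$ with respect to $H_u$* if, for $z\in X$,
$$\operatorname{Re}\langle A(z-z^0),u\rangle\ge0\ \Rightarrow\ \operatorname{Re}\langle g(z)-g(z^0),u\rangle\ge0 .$$
Let $E=U\cap N(x)$, let $I$ be the set of $u\in E$ for which this implication holds, and let $J=E\setminus I$.

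When $E$ is infinite, a curve may satisfy each constraint for a short time and still leave $S$ at once. The next lemma overcomes this difficulty.

LEMMA 3. *Let $S$ have property $(M_1)$. Let $\gamma(\zeta)=\sum_{j\ge0}a_j\zeta^j$ be holomorphic in a disc about $0$, with $a_0\in S$ and $a_1\in D(a_0)$. If $\gamma$ is pseudo-convex at $0$ with respect to $H_u$ for every $u\in U\cap N(a_0,a_1)$, then $\gamma(t)\in S$ for all small $t>0$.*

*Proof.* Let $u\in U\cap N(a_0,a_1)$. Pseudo-convexity gives
$$\operatorname{Re}\langle\gamma(t),u\rangle\ge0\quad\text{for real }t\text{ in the disc}.\tag{5}$$
If $\langle a_1,u\rangle=0$, it gives the same inequality in the whole disc, with equality at $0$. By the open mapping theorem,
$$\langle a_1,u\rangle=0\ \Rightarrow\ \langle a_j,u\rangle=0\ \text{ for all }j\ge1.\tag{6}$$

Put $x_0=a_0$. We claim that one can define successively
$$x_j=x_{j-1}+\varepsilon_ja_j,\qquad\text{where }\varepsilon_j>0\text{ and }x_{j-1}+2\varepsilon_ja_j\in S .$$
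For $j=1$ this is a hypothesis. Suppose $x_1,\dots,x_j$ have been defined. By (2),
$$N(x_j)=S^*\cap\{a_0,\dots,a_j\}^\perp,\qquad a_1=(x_1-x_0)/\varepsilon_1\in\operatorname{span}F(x_j).$$
For $u\in U\cap N(x_j)$, divide (5) by $t^{j+1}$ and let $t\downarrow0$. We get $\operatorname{Re}\langle a_{j+1},u\rangle\ge0$, so $a_{j+1}\in T(x_j)$.

Assume that $a_{j+1}$ is a frontier direction at $x_j$. By Lemma 2(a), some $u\in U\cap N(x_j,a_{j+1})$ has $\langle a_{j+1},u\rangle\ne0$. By Lemma 2(b), $\langle a_1,u\rangle=0$. This contradicts (6). Hence $a_{j+1}\in D(x_j)$, and the claim follows.

Choose $r$ so that all the $a_j$ lie in $\operatorname{span}\{a_0,\dots,a_r\}$. For real $t$, the sum $\sum_{j>r}a_jt^j$ lies in this span and is $O(t^{r+1})$. Therefore $\gamma(t)=\sum_{j=0}^r\varphi_j(t)a_j$ with real coefficients $\varphi_j(t)=t^j+O(t^{r+1})$. Setting $\varepsilon_0=1$ and $\varphi_{r+1}=0$, we obtain
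$$\gamma(t)=\sum_{j=0}^r\left(\frac{\varphi_j(t)}{\varepsilon_j}-\frac{\varphi_{j+1}(t)}{\varepsilon_{j+1}}\right)x_j .$$
For small $t>0$ all these coefficients are positive, so $\gamma(t)\in S$. ∎

THEOREM 1. *The following statements are equivalent.*

(a) *$S$ is a multiplier cone.*

(b) *For every problem* (P) *with the cone $S$ and every local minimum point $z^0$, there exist $\tau\ge0$ and $\lambda_u\ge0$ $(u\in E)$, only finitely many nonzero, such that*
$$\tau c=A^H\sum_{u\in E}\lambda_uu,\qquad\Big(\tau,\ \sum_{u\in J}\lambda_uu\Big)\ne0.\tag{7}$$

For finite $U$, statement (b) is [4, Theorem 2] with holomorphic $g$.

*Proof.* Assume (b). For Problem (L) we have $J=\emptyset$, so $\tau>0$, and (a) follows.

Assume (a), and define $K_0$ by (3). There are two cases.

(i) Some $u^0\in J$ satisfies $\operatorname{Re}\langle Az,u^0\rangle=0$ for all $z\in K_0$. By (4), $-A^Hu^0=A^Hu^1$ for some $u^1\in N(x)$. Write $u^0+u^1=\sum_{u\in E}\lambda_uu$ as a finite nonnegative combination with $\lambda_{u^0}\ge1$. Since $S^*$ is pointed, (7) holds with $\tau=0$.

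(ii) There is no such $u^0$. Then $\operatorname{Re}\langle Az,u\rangle>0$ for all $u\in J$ and $z\in\operatorname{ri}K_0$. For $z\in\operatorname{ri}K_0$ we thus have $U\cap N(x,Az)\subseteq I$, and Lemma 3 applies to $\gamma(\zeta)=g(z^0+\zeta z)$. So $z^0+tz$ is feasible for small $t>0$, which gives $\operatorname{Re}\langle z,c\rangle\ge0$. It follows that $c\in K_0^*=A^HN(x)$, and (7) holds with $\tau=1$. ∎

THEOREM 2. *Let $S$ be a multiplier cone and let $z^0$ be a local minimum point of* (P). *Then $c=A^Hv$ for some $v\in N(x)$, under any one of the seven conditions of* [4, Theorem 4]:

(i) *the Arrow–Hurwicz–Uzawa* CCQ: *some $z$ satisfies $\operatorname{Re}\langle Az,u\rangle>0$ for $u\in J$ and $\operatorname{Re}\langle Az,u\rangle\ge0$ for $u\in I$;*

(ii) *the Kuhn–Tucker* CCQ: *each $z\in K$ equals $h'(0)$ for some map $h$ from an interval $[0,\varepsilon[$ into the feasible set, with $h(0)=z^0$;*

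(iii) *the reverse concave* CCQ: *$J=\emptyset$;*

(iv) *the weak* CCQ: *$u\in N(x)$ and $A^Hu=0$ imply $u=0$;*

(v)–(vii) *Slater's, the strict or Karlin's* CCQ, *together with the concavity assumptions of* [4].

*Conversely, if the conclusion always holds under* (i), *or always holds under* (iii), *then $S$ is a multiplier cone.*

*Proof.* Under (ii), $c\in K^*$, and $K^*=A^HN(x)$ by (4). In the other cases it suffices to exclude $\tau=0$ in (7). Suppose $\tau=0$ and put $v=\sum_{u\in E}\lambda_uu$. Then $A^Hv=0$ and $\lambda_u>0$ for some $u\in J$. Also $v\ne0$, because $S^*$ is pointed.

This contradicts (iii) and (iv) directly. Under (i) it gives $0=\operatorname{Re}\langle Az,v\rangle>0$.

Under (v)–(vii), concavity gives $x+A(z-z^0)-g(z)\in S$, and so $\operatorname{Re}\langle g(z),v\rangle\le0$, for all $z\in X$. Karlin's CCQ states that no nonzero $v\in S^*$ has this property. Each of the other two provides a point with $g(z)\in\operatorname{int}S$, where the inequality fails.

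The converse holds because (L) satisfies (iii), and satisfies (i) with $z=0$. ∎

## 3. Cones for Which the Theorems Fail

THEOREM 3. *A cone with property $(M_1)$, and in particular a multiplier cone, has at most countably many faces.*

*Proof.* Call a face $F=F(x)$ *regular* if $N(x)^\perp=\operatorname{span}F$.

(i) *There are at most countably many regular faces.* If $F$ is regular, then $F$ and $N(x)$ span complementary orthogonal subspaces. So $\operatorname{ri}F-\operatorname{ri}N(x)$ is a nonempty open subset of $\mathbf C^m$. The nearest-point map onto $S$ sends this set into $\operatorname{ri}F$. Different regular faces therefore give disjoint open sets.

(ii) *If $F$ is not regular, then $\operatorname{span}F$ is a complex subspace.* Take $d\in N(x)^\perp\setminus\operatorname{span}F$. Both $d$ and $-d$ lie in $T(x)$. By (1), one of them, say $d$, is a frontier direction. Moreover $N(x,d)=N(x)$.

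Let $y\in\operatorname{span}F$. By Lemma 2(b), $\langle\pm iy,u\rangle=0$ for all $u\in N(x)$. Thus $\pm iy\in T(x)$, and by Lemma 2(a) neither vector is a frontier direction. By (1), $iy\in\operatorname{span}F$.

(iii) Let $\Lambda=S\cap(-S)$ and $S_0=S\cap\Lambda^\perp$. The cone $S_0$ is pointed, and the faces of $S$ are the sums of $\Lambda$ with the faces of $S_0$.

Suppose that $R$ is an extreme ray of $S_0$ and that $\Lambda+R$ is not regular. By (ii), its span is a complex subspace of real dimension $\dim\Lambda+1$. Hence $\Lambda$ is not a complex subspace, and the span equals $\Lambda+i\Lambda$. Since every face satisfies $F=S\cap\operatorname{span}F$, there is at most one such $R$. By (i), $S_0$ has at most countably many extreme rays.

Finally, every point of $S_0$ is a finite sum of vectors from extreme rays. Applying this to a relative interior point of a face, we see that each face of $S_0$ is the smallest face containing some finite family of extreme rays. There are at most countably many such families. ∎

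COROLLARY 1. *Suppose that $S$ has uncountably many faces, or that $S$ is semialgebraic and not polyhedral. Then there is a program* (L) *in one complex variable which is solved by $z=0$, satisfies the reverse concave and Arrow–Hurwicz–Uzawa* CCQ, *and has no Kuhn–Tucker multiplier.*

*Proof.* We must show that $(M_1)$ fails, and only the second case needs an argument. The unit vectors spanning extreme rays of $S_0$ form an infinite semialgebraic set. Such a set is uncountable, so Theorem 3 applies. ∎

REMARK 1. A closed convex cone is polyhedral if and only if $D(x)$ is closed at each of its points [5], [8]. So a non-polyhedral $S$ has a frontier direction $d$ at some $x$. This limits the examples of the next section in two ways.

(a) *Dependence on $\bar z$ cannot be allowed.* Take $g(z,\bar z)=x+\frac12(z+\bar z)d$ and $f=-z$, with $z\in\mathbf C$. Every feasible point has $\operatorname{Re}z\le0$, so $0$ is a minimum point. A multiplier $u\in N(x)$ would satisfy $-1=\operatorname{Re}\langle d,u\rangle\ge0$.

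(b) *A further scalar inequality cannot be freely appended.* For the cone $S\times\{\zeta:\operatorname{Re}\zeta\ge0\}$, the conclusion of Lemma 2(b) fails at the point $(x,0)$ and the direction $(d,0)$, with $y=(0,i)$ and $u=(0,1)$. This product is therefore not a multiplier cone. In particular, having countably many faces is not sufficient.

## 4. Non-polyhedral Cones for Which the Theorems Hold

The condition in the next theorem says that no frontier direction is parallel to a complex supporting hyperplane at the same point.

THEOREM 4. *Suppose that*
$$\langle d,u\rangle\ne0\quad\text{whenever } x\in S,\ \ d\in T(x)\setminus D(x),\ \ 0\ne u\in N(x).\tag{8}$$
*Then $S$ is a multiplier cone. For $m=2$, condition* (8), *property $(M_1)$ and being a multiplier cone are equivalent.*

*Proof.* Let $0$ solve (L). Among all solutions choose $z^1$ so that $\dim N(x+Az^1)$ is least. If $u\in N(x+Az^1)$ and $A^Hu=c$, then $\operatorname{Re}\langle x,u\rangle=-\operatorname{Re}\langle z^1,c\rangle=0$, so $u\in N(x)$. We may therefore translate and assume that $z^1=0$. Recall that $c\in K_0^*$.

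(i) Suppose that no nonzero $u\in N(x)$ has $A^Hu=0$. By separation, the range of $A$ meets $\operatorname{int}T(x)=\operatorname{int}D(x)$. Hence $K=\operatorname{cl}K_0$ and $c\in K^*$. Lemma 1(i) gives a multiplier.

(ii) Suppose that $A^Hu=0$ for some nonzero $u\in N(x)$. By (8), no vector $Az$ is a frontier direction at $x$, so $K=K_0$. Let $z\in K$ and $\operatorname{Re}\langle z,c\rangle=0$. For small $\varepsilon>0$ the point $\varepsilon z$ solves (L), and $N(x+\varepsilon Az)=N(x,Az)$ by (2). By minimality of the dimension, this face of $N(x)$ is all of $N(x)$. Hence $-z\in K$, and Lemma 1(ii) gives a multiplier.

Now let $m=2$, assume $(M_1)$, and suppose that (8) fails for $x,d,u$. Then $u\in N(x,d)$, so $\langle x,u\rangle=0$ by Lemma 2(b). Also $x\neq0$, since $D(0)=S$ is closed. Both $x$ and $d$ lie in the complex line $\{w:\langle w,u\rangle=0\}$, so $d\in\mathbf Cx$. By Lemma 2(b), $\langle d,\cdot\rangle$ vanishes on $N(x,d)$. This contradicts Lemma 2(a). ∎

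In what follows, $S$ is the convex cone generated by a compact subset $G$ of the hyperplane $\operatorname{Re}w_1=1$, with $\operatorname{span}G=\mathbf C^m$. Such a cone is closed and pointed and has nonempty interior.

DEFINITION 2. *A vector $u\in S^*$ is* sharp *if, at every accumulation point $e$ of $G$ with $\operatorname{Re}\langle e,u\rangle=0$,*
$$\liminf_{y\to e,\ y\in G\setminus\{e\}}\frac{\operatorname{Re}\langle y,u\rangle}{\|y-e\|}>0 .$$

LEMMA 4. *Suppose that every nonzero $u\in S^*$ which is not sharp has these two properties:*

(a) *$\langle y,u\rangle=0$ for all $y\in G\cap u^\perp$;*

(b) *$\mu u$ is a sharp element of $S^*$ for some $\mu\in\mathbf C$.*

*Then $S$ is a multiplier cone.*

*Proof.* We first show that
$$d\in T(x),\quad u\in N(x,d),\quad u\text{ sharp}\quad\Rightarrow\quad d\in D(x).\tag{9}$$
By sharpness, the compact set $Z=G\cap u^\perp$ has no accumulation point, so it is finite. The cone generated by $Z$, $x$ and $-x$ is thus closed, and it is contained in $D(x)$. If $d\notin D(x)$, separation gives a vector $h$ with
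$$\operatorname{Re}\langle e,h\rangle\ge0\ \ (e\in Z),\qquad\operatorname{Re}\langle x,h\rangle=0,\qquad\operatorname{Re}\langle d,h\rangle<0 .$$
For $y\in G$ in a small open neighbourhood of $e\in Z$ we have
$$\operatorname{Re}\langle y,h\rangle\ge-\|h\|\,\|y-e\|,\qquad\operatorname{Re}\langle y,u\rangle\ge\kappa\|y-e\|,$$
with $\kappa>0$. On the compact remainder of $G$, the function $\operatorname{Re}\langle\cdot,u\rangle$ has a positive lower bound. Hence $h+\rho u\in S^*$ for large $\rho$. Then $h+\rho u\in N(x)$ and $\operatorname{Re}\langle d,h+\rho u\rangle<0$, contrary to $d\in T(x)$. This proves (9).

Suppose that (8) fails for $x,d,u$. By (9), $u$ is not sharp. The point $x$ is a nonnegative combination of points of $G\cap u^\perp$, so $\langle x,u\rangle=0$ by (a). Since also $\langle d,u\rangle=0$, the sharp vector $\mu u$ of (b) lies in $N(x,d)$. This contradicts (9). Thus (8) holds and Theorem 4 applies. ∎

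EXAMPLE 1. *The convex cone in $\mathbf C^2$ generated by*
$$(1+i,\,0),\qquad(1-i,\,0),\qquad(k^2,\ k+i)\quad(k=1,2,\dots)$$
*is a non-polyhedral multiplier cone.*

Its projection on the second coordinate is not closed, so it is not polyhedral. Let $G$ consist of $(1\pm i,0)$, the points $(1,k^{-1}+ik^{-2})$ and their limit $e=(1,0)$. If $u\in S^*$ and $\operatorname{Re}\langle e,u\rangle=0$, the first two generators force $u_1=0$. Such a $u$ has $\operatorname{Re}u_2\ge0$, and it is sharp if $\operatorname{Re}u_2>0$. So the nonzero vectors of $S^*$ that are not sharp are the positive multiples of $(0,i)$. They satisfy (a). They satisfy (b) because $(0,1)$ is sharp.

We give the set of extreme rays of a cone the topology of the unit vectors spanning them. We shall use the theorem of Mazurkiewicz and Sierpiński [7]: a nonempty countable compact metric space is homeomorphic to a well-ordered compact subset of $[0,1]$, and it is determined up to homeomorphism by the order of its last nonempty derived set and the number of points of that set.

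THEOREM 5. *Let $m\ge2$ and let $\Omega$ be a countably infinite compact metric space. There is a pointed multiplier cone in $\mathbf C^m$, with nonempty interior, whose space of extreme rays is homeomorphic to $\Omega$.*

*Proof.* (i) *The generators.* Let $W\subseteq[0,1]$ be compact, well ordered by $<$, and homeomorphic to the derived set $\Omega'$. List its points as $t_1,t_2,\dots$ (the list may be finite). Put
$$p(t)=(1,e^{it},0,\dots,0),\qquad\nu(t)=(1,-e^{it},0,\dots,0),$$
$$V=\{w:\operatorname{Re}w_1=0,\ w_2=0\},\qquad\Sigma=\{w:\operatorname{Re}w_1=1,\ \|w-(1,0,\dots,0)\|=1\}.$$
Direct computation gives
$$\langle p(t),\nu(t)\rangle=0,\qquad\langle p'(t),\nu(t)\rangle=-i,\qquad\operatorname{Re}\langle y,\nu(t)\rangle=\tfrac12\|y-p(t)\|^2\quad(y\in\Sigma).\tag{10}$$
Since $\dim V=2m-3$, we also have
$$\big(V+\mathbf Rp(t)+\mathbf Rp'(t)\big)^\perp=\mathbf R\nu(t).\tag{11}$$

Let $B$ consist of the vectors of a real orthonormal basis of $V$ and their negatives. Define
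$$q(t,k,b)=\Big(1,\ \sqrt{1-64^{-k}}\;e^{i(t-4^{-k})},\,0,\dots,0\Big)+8^{-k}b,$$
$$G=p(W)\cup\{q(t_j,k,b):\ t_j\in W,\ k\ge j,\ b\in B\},$$
where $k$ is an integer. Then $G\subseteq\Sigma$ and, uniformly in $t$,
$$q(t,k,b)=p(t-4^{-k})+8^{-k}b+O(64^{-k})=p(t)-4^{-k}p'(t)+8^{-k}b+O(16^{-k}).\tag{12}$$
Each $k$ contributes finitely many points to $G$, and none of them lies on the curve $p$. So $G$ is countable and compact, and its derived set is $p(W)$. The spaces $G$ and $\Omega$ have homeomorphic nonempty derived sets. Hence they have the same two invariants, and are homeomorphic by [7].

(ii) *The secants.* We claim that, for $t\in W$,
$$\frac{y-p(t)}{\|y-p(t)\|}\to-p'(t)\qquad\text{as }y\to p(t),\ \ y\in G\setminus\{p(t)\}.\tag{13}$$
As $W$ is well ordered, it misses some interval $]t,t+\eta[$. If $y=p(s)$, then $s\to t$, so eventually $s<t$, and (13) is clear.

If $y=q(s,k,b)$, then $k\to\infty$ and $s\to t$, so eventually $s\le t$. Put $\delta=t-s+4^{-k}$. Then $8^{-k}\le\delta^{3/2}$, and (12) gives $y=p(t)-\delta p'(t)+O(\delta^{3/2})$. This proves (13).

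(iii) *The cone.* Let $t\in W$, and let $u\in G^*$ satisfy
$$\operatorname{Re}\langle p(t),u\rangle=\operatorname{Re}\langle p'(t),u\rangle=0.\tag{14}$$
By (12), for each $b\in B$,
$$\operatorname{Re}\langle b,u\rangle=\lim_{k\to\infty}8^k\operatorname{Re}\langle q(t,k,b),u\rangle\ge0 .$$
Since $B=-B$, we get $u\in V^\perp$. By (11) and (10), $u$ is a nonnegative multiple of $\nu(t)$.

Applying this to $\pm u$ with $u\in G^\perp$, we find $G^\perp=\{0\}$. So the cone $S$ generated by $G$ is closed and pointed and has nonempty interior. As $G$ lies on the sphere $\Sigma$, it is exactly the set of extreme points of its convex hull. The space of extreme rays of $S$ is therefore homeomorphic to $G$, and so to $\Omega$.

(iv) *The multipliers.* Let $u\in S^*$ be nonzero and not sharp. By (13), $u$ satisfies (14) for some $t\in W$. By (iii) we may take $u=\nu(t)$. Then (10) shows that $G\cap u^\perp=\{p(t)\}$ and that condition (a) of Lemma 4 holds.

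For $\rho>0$ and $y\in G$ we have
$$\operatorname{Re}\langle y,(\rho+i)\nu(t)\rangle=\tfrac\rho2\|y-p(t)\|^2+\operatorname{Im}\langle y-p(t),\nu(t)\rangle .$$
By (10) and (13), the last term is at least $\frac12\|y-p(t)\|$ for $y\in G$ in a neighbourhood of $p(t)$. On the rest of $G$ the sum is positive once $\rho$ is large. Hence $(\rho+i)\nu(t)$ is a sharp element of $S^*$, which is condition (b). By Lemma 4, $S$ is a multiplier cone. ∎

COROLLARY 2. *For each $m\ge2$, every closed convex cone with nonempty interior in $\mathbf C^m$ for which the conclusions of Theorems* 1(b) *and* 2 *hold for all holomorphic constraints has at most countably many faces. Among these cones are pointed ones whose compact spaces of extreme rays have arbitrarily large countable Cantor–Bendixson rank.*

*Proof.* Combine Theorems 1, 2, 3 and 5, taking for $\Omega$ the ordinal spaces $\omega^\alpha+1$ with $\alpha\geq1$ countable. ∎
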